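\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\setlist{nosep,leftmargin=2em}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\Reg}{\mathcal R}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\epsopt}{\varepsilon^*}
\DeclareMathOperator{\dist}{dist}

\title{Polylogarithmic Regret of Nonlinear Least-Squares Self-Tuning
Regulators with Delay or Hysteresis under I.I.D.\ Light-Tailed Noise}
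\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For systems that depend in a Lipschitz way on $d$ unknown parameters,
nonlinear least squares with certainty-equivalence control has the sharp
regret exponent $d/(d+2)$ under light-tailed noise. We show that a small
change in the timing of the estimates removes $d$ from the exponent.
We assume i.i.d.\ noise, models that are Lipschitz in the regressors and
have a Lipschitz inverse in the current input, and an incrementally
minimum-phase plant. No excitation, identifiability, convexity, or noise
density is needed.
First, if past inputs do not enter the model and the reference takes
finitely many values, a fixed delay of the estimate gives almost-sure
regret $O(d\log^2T)$ for bounded noise and $O(d\log^3T)$ for Gaussian
noise. This covers deep ReLU network models. The order $\log^2T$ is exact
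for a two-parameter ReLU model, and without the delay the exponent
$d/(d+2)$ can occur under the same assumptions.
Second, for models with past inputs, a periodic reference, and bounded or
Gaussian noise, a hysteresis rule gives polylogarithmic regret under a
smoothness condition in the inputs. Without that condition it gives regret
$\sqrt T$ up to logarithms.
Finally, for bounded noise and in both polylogarithmic cases, a small
time-invariant model discrepancy $\delta$ costs $O(\delta^2)$ up to
logarithms, in place of the known $O(\delta^{4/(d+2)})$.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A self-tuning regulator fits a model to the input--output record by least
squares and then applies certainty-equivalence (CE) control, acting as if
the fitted model were exact \cite{aw}. For linear minimum-phase systems,
regulators of this type are stable and optimal \cite{guochen}. Under
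standard conditions their regret, the accumulated squared error in excess
of the noise, is of the optimal order $\log T$ \cite{lai,guo}.

Li \cite{li} recently carried this design over to nonlinear least squares
(NLS) on a compact parameter set, a setting that includes deep neural
networks. Stability and asymptotic optimality survive, but the logarithmic
rate does not. With $d$ parameters and light-tailed noise, the regret is
$O(T^{d/(d+2)})$ up to a logarithm, and examples show that the exponent is
sharp. For a network with many weights this bound is barely sublinear.
The same loss appears in the robustness bound, where a model discrepancy
$\delta$ costs $\delta^{4/(d+2)}$. By contrast, least squares on $t$
independent samples has risk $O(d\log t/t)$, which sums to $O(d\log^2T)$.

This paper asks whether feedback forces this gap. Under i.i.d.\ noise and
a constant reference, the optimally controlled plant has asymptotically
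stationary regressors, so one may hope for the independent-sample rate.
There are two obstacles. The first is that the current estimate has
already seen the outputs at which it is evaluated. We show that this alone
can produce the exponent $d/(d+2)$. The second is that each prediction
error displaces the following regressors by an amount comparable to the
error itself, and at the displaced regressors the model may make a larger
error. The displacement is therefore a first-order effect, however small
the errors become.

A delay or a hysteresis rule removes the first obstacle. Our main task is
to prove that least squares overcomes the second by itself: feedback can
amplify errors at a given scale only until the resulting data rule out
that amplification.

\subsection{Related work}

The closest work is \cite{li}. We keep its estimator and control law, and
our Lemma~\ref{lem:signal} adapts its fixed-cover argument for signal
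peaks. Its regret analysis covers the parameter set and pays once for each
cell, which causes the exponent $d/(d+2)$. Our assumptions are stronger
than those of \cite{li}, which allow martingale noise, arbitrary bounded
references, and models that are only measurable in the regressors.
Proposition~\ref{prop:sharp} shows that the stronger assumptions alone do
not improve that exponent.

Earlier fast rates for NLS rely on excitation. The logarithmic prediction
law of \cite{laizhu} assumes smoothness, identifiability, and a nonsingular
limiting information matrix. The polylogarithmic episodic regret of
\cite{wang} assumes smooth dynamics, an identifying initial policy, and a
persistently exciting optimal policy. Other guarantees use linear
parameterization \cite{boffi} or monotonicity conditions \cite{zhang}.
Exponential weighting predicts bounded sequences with logarithmic regret
\cite{cbl}, but it integrates over the model class and does not produce a
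least-squares model.

In learning theory, least squares on a single trajectory is studied in
\cite{ziemann} for data whose law does not depend on the estimates. For
adaptively generated regressors, a good historical fit need not give good
online predictions \cite{foster}. The usual remedy is a small eluder
dimension \cite{russo}, which ReLU networks need not have. If the
regressors have bounded densities with respect to a fixed measure, least
squares over a parametric class has cumulative error $\sqrt T$ up to
logarithms, and this is tight \cite{block}. Our Steps~2 and~3 below use the
tangent-sequence comparison of \cite{block} and visit counting of the kind
used in \cite{russo,xie}. To go below $\sqrt T$ we use a property specific
to the closed loop: the shift of the regressors is proportional to the
recent errors. The amplification of small errors by learned Lipschitz
controllers is known from offline imitation learning \cite{simchowitz}.
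Hysteresis switching is a classical device of adaptive control
\cite{morse}.

\subsection{Main contributions and organization}

All results assume i.i.d.\ noise, Lipschitz models with a Lipschitz inverse
in the current input, and an incrementally minimum-phase plant. The
reference is finite-valued, and periodic if past inputs enter the model.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For an arbitrary estimator and bounded noise, we bound the closed-loop
regret by the historical fitting error and the metric entropy of the model
class, plus a switching cost if the estimates are not delayed. If past
inputs are absent, or the inputs enter smoothly, the covering number in
\cite[Lemma~1]{li} is replaced by logarithmic factors.
\item Without past inputs, the delayed NLS regulator has regret
$O(d\log^2T)$ for bounded noise and $O(d\,T^{2/\beta}\log^2T)$ for noise
with a finite $\beta$th moment. The order $\log^2T$ is exact for this
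regulator, and the delay cannot be omitted.
\item With past inputs and bounded or Gaussian noise, the NLS regulator with
hysteresis has polylogarithmic regret if the inputs enter smoothly. In
general its regret is at most $\sqrt T$ up to logarithms.
\item For bounded noise, in the two polylogarithmic cases, the cost of a
small time-invariant model discrepancy is quadratic up to logarithms.
Without past inputs, we also obtain the usual statistical rate for
nonparametric classes, up to a logarithm.
\end{enumerate}

Section~\ref{sec:form} gives the assumptions and Section~\ref{sec:alg} the
regulators. Section~\ref{sec:res} states the results, which are proved in
Section~\ref{sec:proofs}. Section~\ref{sec:concl} concludes.
Appendix~\ref{app:lower} contains the lower bounds and
Appendix~\ref{app:lemmas} the proofs of three auxiliary lemmas.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation}

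Norms of vectors are Euclidean unless indicated, $x_+=\max\{x,0\}$, and
$\F_t=\sigma(w_1,\dots,w_t)$. Constants $C,C_0,C_1,\dots$ are
\emph{structural}: they depend only on the quantities
$p,q,L,L',\lambda,\sigma$ introduced below, the reference, and the initial
history. In particular, they do not depend on $d$ or on the size of the
model class. Constants $C_\Theta$ and $c_\Theta$ may also depend on an upper
bound for the entropy $H(h_*)$ at one structural resolution $h_*>0$, fixed
in the proof of Lemma~\ref{lem:signal}. The values of $C$ and $C_\Theta$ may
vary between occurrences.

\subsection{System and assumptions}

For integers $p\ge1$ and $q\ge0$, consider
\begin{equation}\label{eq:plant}
 y_{t+1}=f^*(X_t)+w_{t+1},\qquad X_t=(Y_t,U_t),\qquad t\ge0,
\end{equation}
where $Y_t=(y_t,\dots,y_{t-p+1})$, $U_t=(u_t,U_t^-)$, and
$U_t^-=(u_{t-1},\dots,u_{t-q})$. The initial values $Y_0,U_0^-$ are
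deterministic. The regulator knows a family $f(\theta,\cdot)$,
$\theta\in\Theta$. Put
\[
 \dist(\theta,\vartheta)
 =\sup_X\frac{|f(\theta,X)-f(\vartheta,X)|}{1+\|X\|}.
\]

\begin{assumption}[Compactness, Lipschitz continuity, and inversion]
\label{ass:family}
The set $\Theta$ is a compact metric space on which $\dist$ is continuous.
For some $L\ge1$, every $F\in\{f^*\}\cup\{f(\theta,\cdot):\theta\in\Theta\}$
is $L$-Lipschitz and satisfies $|F(0)|\le L$ and
\begin{equation}\label{eq:slope}
 |F(Y,u,U^-)-F(Y,u',U^-)|\ge|u-u'|/L .
\end{equation}
\end{assumption}

Let $H(h)$ be the logarithm of the smallest cardinality of an $h$-net of
$\Theta$ for $\dist$. We call the family \emph{$d$-parametric} if
$\Theta\subset\R^d$ and $\dist(\theta,\vartheta)\le L_f\|\theta-\vartheta\|$
for some $L_f$. This is the parameter Lipschitz condition of \cite{li}. It
gives $H(1/T)\le2d\log T$ for all large $T$.

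\begin{assumption}[Incremental minimum phase]\label{ass:mp}
There is $\lambda\in(0,1)$ such that, for any two pairs of real sequences
$(y,u)$ and $(y',u')$ and every $t\ge0$,
\[
 \|U_t-U_t'\|\le L\lambda^t\|U_0^--U_0'^-\|
 +L\sum_{i=0}^t\lambda^{t-i}
 \bigl(\|Y_i-Y_i'\|+|f^*(X_i)-f^*(X_i')|\bigr).
\]
\end{assumption}

Assumption~\ref{ass:mp} concerns only the true plant. When $q=0$, it follows
from Assumption~\ref{ass:family} after enlarging $L$. When
$f^*(X_t)=g(Y_t)+\sum_{i=0}^qb_iu_{t-i}$, it is the usual condition that
$\sum_ib_iz^i$ have no zero in the closed unit disc.

\begin{assumption}[Noise and reference]\label{ass:noise}
The variables $w_t$ are i.i.d.\ with mean zero and variance
$\sigma^2\in[0,\infty)$. The reference $(r_t)$ is deterministic and takes
finitely many values. If $q\ge1$, it is periodic.
\end{assumption}

A \emph{noise envelope} is a nondecreasing sequence $a_t\ge1$ with
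$a_{2t}\le2a_t$ and $\sum_{t\ge1}\PP(|w_1|>a_t)<\infty$. One may take a
constant for bounded noise, $(1+2\sigma)\sqrt{\log(t+2)}$ for Gaussian
noise, and $t^{1/\beta}$ if $\E|w_1|^\beta<\infty$ with $\beta>2$.

The fastest rates use one further condition.

\medskip\noindent\textbf{Condition (S).}
\emph{Either $q=0$, or there is $L'\ge0$ such that every $F$ in
Assumption~\ref{ass:family} satisfies
\begin{equation}\label{eq:S}
 |F(X+E)-F(X)-F(X'+E)+F(X')|\le L'\|E\|\,\|X-X'\|
\end{equation}
for all $E$ and all $X,X'$ with the same $Y$-component.}
\medskip

Put $\nu=0$ if $q=0$ or $L'=0$, and $\nu=q+1$ otherwise.

\begin{remark}
Let $f(\theta,X)=bu+g(X)$, where $g$ is a feedforward network with Lipschitz
activations, and $b$ and the weights range over a compact set. This family
is $d$-parametric \cite[Remark~7]{li}. It satisfies
Assumption~\ref{ass:family} if $|b|$ exceeds the Lipschitz constant of $g$
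in $u$ by a fixed margin. The sign of $b$ may be unknown. When $q=0$, no
smoothness is needed. When $q\ge1$, Condition~(S) holds for
$F=F_1(Y)+F_2(Y,U)$ if $\nabla F_2$ is $L'$-Lipschitz. Thus $F_1$ may be a
ReLU network, and $F_2$ may be affine or a network with $\tanh$, logistic,
or softplus activations.
\end{remark}

\subsection{Prediction and tracking criteria}

Given the parameter $\hat\theta_t$ in use at time $t$, the CE input $u_t$ is
the solution of
\begin{equation}\label{eq:ce}
 f(\hat\theta_t,Y_t,u_t,U_t^-)=r_{t+1}.
\end{equation}
By \eqref{eq:slope}, it exists, is unique, and is continuous in the other
arguments. Define
\[
 D(\theta,X)=f(\theta,X)-f^*(X),\qquad \Delta_t=D(\hat\theta_t,X_t),
\]
so that $y_{t+1}=r_{t+1}-\Delta_t+w_{t+1}$. The regret, average tracking
error, and regressor energy are
\[
 \Reg_T=\sum_{t<T}\Delta_t^2,\qquad
 \mathcal J_T=\frac1T\sum_{t<T}(y_{t+1}-r_{t+1})^2,\qquad
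 \En_T=\sum_{t<T}(1+\|X_t\|)^2 .
\]
The martingale strong law gives
\begin{equation}\label{eq:track}
 T\mathcal J_T=\sum_{t<T}w_{t+1}^2+(1+o(1))\Reg_T+O(1)\quad\text{a.s.}
\end{equation}
Hence $\Reg_T=o(T)$ implies $\mathcal J_T\to\sigma^2$. By
Assumption~\ref{ass:mp}, it also implies the stability property
$\En_T=O(T)$.

\section{Adaptive Control Algorithms}\label{sec:alg}

Let $Q_t(\theta)=\sum_{i<t}[y_{i+1}-f(\theta,X_i)]^2$. Each estimate
$\theta_t\in\Theta$ is a Borel function of the data up to $y_t$. The initial
value $\theta_0$ is arbitrary, and $\theta_t=\theta_0$ for $t<0$. Both
regulators use the input \eqref{eq:ce}.

\medskip\noindent\textbf{Algorithm 1 (delay; $q=0$).}
Fix $\epsopt\ge0$. Choose any $\theta_t$ with
\begin{equation}\label{eq:nls}
 Q_t(\theta_t)\le\min_\Theta Q_t+\epsopt,
\end{equation}
and use $\hat\theta_t=\theta_{t-2p}$.

\medskip\noindent\textbf{Algorithm 2 (hysteresis; any $q$).}
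Fix a noise envelope and put $e_t=a_t^2\log^3(t+2)$. At time $t\ge1$, keep
$\theta_t=\theta_{t-1}$ if $Q_t(\theta_{t-1})\le\min_\Theta Q_t+e_t$.
Otherwise choose any $\theta_t$ with
$Q_t(\theta_t)\le\min_\Theta Q_t+e_t/2$. Use $\hat\theta_t=\theta_t$.

\begin{remark}
The regulator of \cite{li} is \eqref{eq:nls} with $\hat\theta_t=\theta_t$.
Algorithm~1 differs from it only by the delay and needs no information about
the noise. Neither algorithm injects a probing signal. As in \cite{li}, both
require approximate global minimization of $Q_t$.
\end{remark}

\section{Main Results}\label{sec:res}

\subsection{From historical fit to one-step prediction}

The first result holds for any estimator. Define
\[
 S_t(\theta)=\sum_{i<t}D(\theta,X_i)^2,\qquad
 B_T=\max_{t<T}S_t(\theta_t),\qquad
 K_T=\#\{1\le t<T:\theta_t\ne\theta_{t-1}\}.
\]

\begin{theorem}[Regret in terms of historical error]\label{thm:transfer}
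Suppose Assumptions~\ref{ass:family}--\ref{ass:noise} hold and $|w_t|\le a$
for some $a\ge1$. Let $(\theta_t)$ be any estimate sequence, and use
$\hat\theta_t=\theta_{t-\ell}$ in \eqref{eq:ce}, where either $\ell=0$, or
$q=0$ and $\ell=2p$. Fix $T\ge3$ and $0<h\le1/2$. Put $k=2p$ if $q=0$ and
$k=2p+\lceil\log h/\log\lambda\rceil$ if $q\ge1$, and let
\[
 \Lambda=B_T+a^2\bigl(H(h)+Th^2+\log T\bigr).
\]
Then, with probability at least $1-T^{-2}$,
\begin{equation}\label{eq:transfer}
 \Reg_T\le C\,\Xi+C_\Theta(a^2+B_T)+Cka^2K_T\one_{\{\ell=0\}},
\end{equation}
where
\[
 \Xi=\begin{cases}
 ka^{2\nu}\Lambda\log(1/h)&\text{under Condition \textup{(S)}},\\
 a\sqrt{kT\Lambda}+k\Lambda&\text{in general}.
 \end{cases}
\]
Here the plant need not belong to the model family, the noise need not have
mean zero, and the constants do not depend on its law.
\end{theorem}

For a $d$-parametric family, the corresponding bound in \cite[Lemma~1]{li}
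multiplies $B_T$ by $h^{-d}$.

\subsection{Closed-loop regret}

\subsubsection{Convergence rates}

\begin{theorem}[Delayed least squares]\label{thm:delay}
Suppose Assumptions~\ref{ass:family}--\ref{ass:noise} hold, $q=0$, and the
family is $d$-parametric and contains $f^*$. For every $\epsopt\ge0$ and
every noise envelope, Algorithm~1 satisfies
\[
 \limsup_{T\to\infty}\frac{\Reg_T}{a_T^2\log^2T}\le Cd\qquad\text{a.s.}
\]
Thus $\Reg_T$ is $O(d\log^2T)$ for bounded noise, $O(d\log^3T)$ for Gaussian
noise, and $O(d\,T^{2/\beta}\log^2T)$ if $\E|w_1|^\beta<\infty$, $\beta>2$.
\end{theorem}

\begin{theorem}[Least squares with hysteresis]\label{thm:hyst}
Suppose Assumptions~\ref{ass:family}--\ref{ass:noise} hold, and the family
is $d$-parametric and contains $f^*$. Algorithm~2 satisfies, almost surely,
\[
 \Reg_T=\begin{cases}
 O\bigl(a_T^{2+2\nu}\log^5T\bigr)&\text{under Condition \textup{(S)}},\\
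 O\bigl(a_T^2\sqrt T\log^2T\bigr)&\text{in general}.
 \end{cases}
\]
\end{theorem}

\begin{remark}
The rate in \cite[Theorem~2]{li} has three terms, two of which have
exponents depending on $d$. Theorem~\ref{thm:delay} leaves only the
noise-peak term $T^{2/\beta}$, up to logarithms. These results are
asymptotic. The structural constants grow quickly with $p$ and $q$, and the
lower-order constant $C_\Theta$ can be very large.
\end{remark}

\begin{proposition}[Necessity of the delay and sharpness of the rate]
\label{prop:sharp}
Let $q=0$, $f^*(Y,u)=u$, $r_t\equiv0$, and $Y_0=0$, and let the noise be
i.i.d.\ uniform on $[-1,1]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $d\ge1$ there is a $d$-parametric family, with $p=d$, that
satisfies the hypotheses of Theorem~\ref{thm:delay} and has the following
property. For every $\epsopt>0$, some estimate sequence satisfying
\eqref{eq:nls}, used without delay, gives
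\[
 \limsup_{T\to\infty}\frac{\log\Reg_T}{\log T}\ge\frac d{d+2}
 \qquad\text{a.s.}
\]
\item Let $p=1$ and consider the ReLU model
\[
 f(\theta,y,u)=u+(s-|y-c|)_+,\qquad
 \theta=(c,s)\in[-\tfrac14,\tfrac14]\times[0,\tfrac14].
\]
For every $\epsopt\ge0$ and every choice of estimates, Algorithm~1 gives
\[
 \liminf_{T\to\infty}\frac{\Reg_T}{\log^2T}>0\qquad\text{a.s.}
\]
\end{enumerate}
\end{proposition}

In the example of part~(i), a delay of $2p$ samples thus reduces the regret
from a power of $T$ to $O(\log^2T)$. Part~(ii) shows that the linear
logarithm law fails for Algorithm~1 on ReLU models, even with exact
minimization.

\subsubsection{Robustness to unmodeled dynamics}

Suppose now that, for some $\theta^*\in\Theta$,
\begin{equation}\label{eq:delta}
 |f^*(X)-f(\theta^*,X)|\le\delta(1+\|X\|)\qquad\text{for all }X.
\end{equation}

\begin{theorem}[Nearly quadratic cost of model discrepancy]\label{thm:robust}
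Suppose Assumptions~\ref{ass:family}--\ref{ass:noise} and
Condition~\textup{(S)} hold, the family is $d$-parametric, and $|w_t|\le a$
with $a\ge1$. There is $\delta_0>0$, depending only on the structural
quantities and an upper bound for $H(h_*)$, with the following property.
If \eqref{eq:delta} holds with $0<\delta\le\delta_0$, then under
Algorithm~2, or under Algorithm~1 when $q=0$, almost surely $\En_T=O(T)$ and
\[
 \limsup_{T\to\infty}|\mathcal J_T-\sigma^2|
 =\limsup_{T\to\infty}\frac{\Reg_T}T
 \le C_\Theta\,a^{2+2\nu}\delta^2\log^m(1/\delta),
\]
where $m=1$ if $q=0$ and $m=2$ otherwise.
\end{theorem}

\begin{remark}[Neural network models]
The residual in \cite[Theorem~3]{li} is $O(\delta^{4/(d+2)})$. That theorem
allows a general adapted perturbation, whereas here the plant is a fixed
Lipschitz function. Remark~7 of \cite{li} asks how the admissible
discrepancy depends on the architecture. For $q=0$ and ReLU networks, the
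following gives a partial answer. Deleting the biases of such a network
produces a positively homogeneous function at a finite uniform distance
from it. Suppose this distance is at most $R$. Apply the Arzel\`a--Ascoli
theorem to the networks on a large ball, and to their homogeneous parts on
the unit sphere. This bounds $H(h_*)$ in terms of $R$ and the structural
quantities. Hence, for fixed $L$ and $R$, neither $\delta_0$ nor $C_\Theta$
deteriorates with width or depth.
\end{remark}

\begin{corollary}[Nonparametric families]\label{cor:np}
Suppose Assumptions~\ref{ass:family}--\ref{ass:noise} hold, $q=0$, the noise
is bounded, the family contains $f^*$, and $H(h)=O(h^{-\alpha})$ as $h\to0$
for some $\alpha>0$. Given $T$, run Algorithm~1 on a minimal
$T^{-1/(2+\alpha)}$-net of $\Theta$. There is $C'$, independent of $T$, such
that for all large $T$, with probability at least $1-2T^{-2}$,
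\[
 \Reg_T\le C'\,T^{\alpha/(2+\alpha)}\log T.
\]
\end{corollary}

Up to the logarithm, this is the sum of the risks $t^{-2/(2+\alpha)}$
associated with such an entropy in regression with independent samples
\cite{yangbarron}.

\section{Proofs}\label{sec:proofs}

We use three auxiliary lemmas, proved in Appendix~\ref{app:lemmas}. The
first collects standard martingale inequalities.

\begin{lemma}\label{lem:mart}
Let $(\xi_n)$ be adapted to a filtration $(\G_n)$, and let $x>0$. Each of the
following holds with probability at least $1-2\exp(-x)$, simultaneously for
all $n$. Sums are over $i\le n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $0\le\xi_i\le b$ and $\bar\xi_i=\E[\xi_i\mid\G_{i-1}]$, then
$\sum\xi_i\le2\sum\bar\xi_i+2bx$ and $\sum\bar\xi_i\le2\sum\xi_i+2bx$.
\item If the $\xi_i$ are martingale differences with values in a fixed
interval of length $2a$, $d_i$ is $\G_{i-1}$-measurable, and $\gamma>0$, then
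$2|\sum d_i\xi_i|\le\gamma a^2\sum d_i^2+2x/\gamma$.
\end{enumerate}
\end{lemma}

The \emph{ideal trajectory} $X_t^*$ has the same initial history and noise
as the actual one, and its input solves $f^*(X_t^*)=r_{t+1}$. Thus
$y_t^*=r_t+w_t$ for $t\ge1$. Given $a\ge1$ and $0<h\le1/2$, measure the
recent errors by
\[
 v_t=ah+\sum_{i=0}^t\lambda^{t-i}|\Delta_i|,\qquad v_{-1}=ah.
\]
Then
\begin{equation}\label{eq:v}
 \lambda v_{t-1}\le v_t\le v_{t-1}+|\Delta_t|,\qquad
 \sum_{t<T}v_t^2\le2Ta^2h^2+\frac{2\Reg_T}{(1-\lambda)^2}.
\end{equation}
Put $\kappa=(1-\lambda)/4$. Call $t$ \emph{active} if $|\Delta_t|>\kappa v_t$,
and let $\mathcal A$ be the set of active times $t<T$ with $v_t\le a$.

\begin{lemma}[Pathwise signal bounds]\label{lem:signal}
Let Assumptions~\ref{ass:family} and~\ref{ass:mp} hold, let the reference be
bounded, and let $\hat\theta_t=\theta_{t-\ell}$ with $\ell\in\{0,2p\}$. For
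every noise sequence with values in $[-a,a]$,
\begin{gather}
 \|X_t^*\|\le Ca,\qquad\|X_t-X_t^*\|\le Cv_t,\label{eq:dev}\\
 v_t\le C\bigl(v_{t-1}+|D(\hat\theta_t,X_t^*)|\bigr),\label{eq:growth}\\
 \Reg_T\le2\sum_{t\in\mathcal A}v_t^2+Ta^2h^2+C_\Theta(a^2+B_T),
 \label{eq:reduce}\\
 \En_T\le CTa^2+C_\Theta(a^2+B_T).\label{eq:energy}
\end{gather}
\end{lemma}

For $s<t$, write $S_{s,t}(\theta)=\sum_{s\le i<t}D(\theta,X_i)^2$ and
$M_{s,t}(\theta)=\sum_{s\le i<t}D(\theta,X_i)w_{i+1}$. Then
\begin{equation}\label{eq:loss}
 Q_t(\theta)-Q_s(\theta)
 =\sum_{s\le i<t}w_{i+1}^2+S_{s,t}(\theta)-2M_{s,t}(\theta).
\end{equation}

\begin{lemma}[Historical error of least squares]\label{lem:ls}
Suppose Assumptions~\ref{ass:family}--\ref{ass:noise} and \eqref{eq:delta}
hold, with $\delta\ge0$. Let $T\ge3$, $a\ge1$, and
$\hat\theta_t=\theta_{t-\ell}$ with $\ell\in\{0,2p\}$, where
$Q_t(\theta_t)\le\min_\Theta Q_t+\bar e$ for $t<T$. Put
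$\Phi_T=a^2(H(1/T)+\log T)$. There is $c_\Theta>0$ such that, if
$\delta^2+(\bar e+\Phi_T)/(Ta^2)\le c_\Theta$, then outside an event of
probability at most $T^{-2}+T\,\PP(|w_1|>a)$,
\begin{gather}
 \max_{t\le T}|w_t|\le a,\qquad \En_T\le CTa^2,\qquad
 B_T\le C(\bar e+\Phi_T+Ta^2\delta^2),\label{eq:ls}\\
 2|M_{s,t}(\theta)|\le\tfrac12S_{s,t}(\theta)+C\Phi_T
 \qquad(\theta\in\Theta,\ 0\le s<t\le T).\label{eq:offset}
\end{gather}
\end{lemma}

We also use Hardy's inequality:
$\sum_n(n^{-1}\sum_{i\le n}c_i)^2\le4\sum_nc_n^2$.

\subsection{Proof of Theorem~\ref{thm:transfer}}

\begin{proof}
By \eqref{eq:reduce}, it suffices to bound $\sum_{t\in\mathcal A}v_t^2$. We
compare different times by feeding them the same block of recent noise.

\medskip\noindent\textit{Step 1: represent the closed loop on a noise window.}
For $t\ge k$, let $Z_t=(w_{t-k+1},\dots,w_t)$. It is independent of
$\F_{t-k}$ and has a product law $\mu$ on $[-a,a]^k$. Put two times of
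$[k,T)$ in the same \emph{class} if they agree modulo $k$ and have the same
reference block $(r_{t-k+1},\dots,r_{t+1})$. By Assumption~\ref{ass:noise},
there are at most $Ck$ classes.

Fix a class $t_1<\dots<t_N$. There are continuous maps $x_0,\dots,x_{p-1}$ on
$[-a,a]^k$ such that, for every time $t$ of the class,
\begin{equation}\label{eq:window}
 \|X_{t-j}^*-x_j(Z_t)\|\le Cah,\qquad\|x_j\|\le Ca,\qquad0\le j<p.
\end{equation}
Indeed, $Y_i^*$ is determined by $Z_t$ for $t-k+p\le i\le t$. If $q=0$, so is
$X_i^*$, and we take $x_j(Z_t)=X_{t-j}^*$. If $q\ge1$, restart the ideal input
recursion at time $t-k+p$ from $U^-=0$. Assumption~\ref{ass:mp} and
\eqref{eq:dev} bound the resulting error by $Ca\lambda^{k-2p}\le Cah$.

Write $z=(z',\omega)$, where $\omega$ consists of the last $p$ coordinates,
and correspondingly $\mu=\mu'\otimes\mu''$. The $Y$-component of $x_0(z)$
depends only on $\omega$. If $q=0$, so does $x_0(z)$ itself.

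For each $n$, keep the realized noise up to time $t_n-k$, and continue the
closed loop with an arbitrary block $z$ in place of $Z_{t_n}$. Denote the
resulting values of $v_{t_n}$, $v_{t_n-p}$, and $X_{t_n-j}$ by $V_n(z)$,
$V_n^-(z)$, and $X_{n,j}(z)$. The function $V_n^-$ depends only on $z'$.
Define $\vartheta_n=(\vartheta_{n,0},\dots,\vartheta_{n,p-1})\in\Theta^p$ by
\[
 \vartheta_{n,j}=\theta_{t_n-j-k}\quad\text{if }\ell=2p,\qquad
 \vartheta_{n,j}=\theta_{t_n-k}\quad\text{if }\ell=0.
\]
It does not depend on $z$. Let $A_n$ be the set of blocks $z$ for which
$t_n$ is active, $V_n(z)\le a$, and
\begin{equation}\label{eq:settled}
 \hat\theta_{t_n-j}=\vartheta_{n,j}\qquad(0\le j<p).
\end{equation}
When $\ell=2p$, we have $k=\ell$, and \eqref{eq:settled} always holds.

Put $\bar V_n=\min\{V_n,a\}$. For $\vartheta=(\vartheta^0,\dots,
\vartheta^{p-1})\in\Theta^p$, define the functions of $z$
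\[
 g_n(\vartheta)=\one_{\{V_n\le a\}}\sum_{j<p}|D(\vartheta^j,X_{n,j})|,\qquad
 g^*(\vartheta)=\sum_{j<p}|D(\vartheta^j,x_j)|.
\]
They measure the model errors at the actual and at the ideal regressors.
For a structural constant $C_0\ge1$,
\begin{gather}
 \|X_{n,j}-x_j\|\le C_0V_n,\qquad V_n^-\le C_0V_n,\label{eq:F1}\\
 V_n\le C_0\bigl(V_n^-+g^*(\vartheta_n)\bigr)\quad\text{on }A_n,
 \label{eq:F2}\\
 g^*(\vartheta)\le g_i(\vartheta)+C_0\bar V_i
 \quad\text{for all }i\text{ and }\vartheta.\label{eq:F3}
\end{gather}
Here \eqref{eq:F1} follows from \eqref{eq:v}, \eqref{eq:dev},
\eqref{eq:window}, and $v_t\ge ah$. For \eqref{eq:F2}, iterate
\eqref{eq:growth} $p$ times and use \eqref{eq:window} and
\eqref{eq:settled}. For \eqref{eq:F3}, use \eqref{eq:F1} and the Lipschitz
continuity of $D$ where $V_i\le a$, and use $g^*\le Ca$ elsewhere.

\medskip\noindent\textit{Step 2: pass from realized sums to integrals.}
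Since $t_n\le t_{n+1}-k$, Lemma~\ref{lem:mart}(i) applies along each class
with $\G_{n-1}=\F_{t_n-k}$. Conditional expectations are then integrals with
respect to $\mu$. Apply the lemma to the sequences
\[
 \bar V_n(Z_{t_n})^2,\qquad
 \one_{A_n}(Z_{t_n})\,v_{t_n}^2,\qquad
 \one_{\{v_{t_n}\le a\}}D(\theta,X_{t_n-j})^2,
\]
for $j<p$ and $\theta$ in a minimal $h$-net. All are bounded by $Ca^2$. With
$x=H(h)+3\log T+\log(6p)$, all conclusions hold for all classes with
probability at least $1-T^{-2}$. We work on this event from now on. Writing
$\|\cdot\|_2$ for the norm of $L^2(\mu)$, we obtain
\begin{equation}\label{eq:back}
 \sum_n\|\bar V_n\|_2^2\le2\sum_nv_{t_n}^2+C\Lambda,\qquad
 \sum_n\one_{A_n}(Z_{t_n})v_{t_n}^2\le2\sum_n\int_{A_n}V_n^2\,d\mu+C\Lambda.
\end{equation}
Where $V_i\le a$, replacing $\theta$ by a nearest net point changes
$D(\theta,X_{i,j})$ by at most $Cah$. Hence, for every $\theta\in\Theta$,
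$j<p$, and $n\le N$,
\[
 \sum_{i\le n}\int_{\{V_i\le a\}}D(\theta,X_{i,j})^2d\mu
 \le C\sum_{i\le n}\one_{\{v_{t_i}\le a\}}D(\theta,X_{t_i-j})^2+C\Lambda.
\]
Take $\theta=\vartheta_{n,j}$, which equals $\theta_s$ for some $s>t_n-2k$.
The terms on the right with $i\le n-2$ occur in $S_s(\theta_s)\le B_T$. The
other two are at most $Ca^2$. Therefore
\begin{equation}\label{eq:fit}
 \sum_{i\le n}\|g_i(\vartheta_n)\|_2^2\le C\Lambda\qquad(n\le N).
\end{equation}
The rest of the proof is deterministic.

\medskip\noindent\textit{Step 3: count visits at relative resolution.}
For $z\in A_n$, define the \emph{scale} $\tau\in\{a,a/2,a/4,\dots\}$ by
$\tau/2<V_n(z)\le\tau$. Since $V_n\ge ah$, there are at most $C\log(1/h)$
scales. Put $E_n=X_{n,0}-x_0$. Partition the ball of radius $C_0$ in
$\R^{p+q+1}$ into at most $C$ Borel sets of diameter at most $\kappa/(32L)$.
The \emph{cell} of $(n,z)$ consists of its scale $\tau$ and the set that
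contains $E_n(z)/\tau$. If $(n,z)$ and $(i,\tilde z)$ have the same cell, then
\begin{equation}\label{eq:cell}
 2L\|E_n(z)-E_i(\tilde z)\|\le\kappa\tau/16.
\end{equation}
By the definition of $A_n$,
\begin{equation}\label{eq:active}
 |D(\vartheta_{n,0},X_{n,0}(z))|>\kappa\tau/2\qquad(z\in A_n).
\end{equation}

For $z\in A_n$, let $m_n(z)$ be the number of $i\le n$ such that $z\in A_i$
and $(i,z)$ has the same cell as $(n,z)$. Since $D$ is $2L$-Lipschitz,
\eqref{eq:cell} and \eqref{eq:active} give
$g_i(\vartheta_n)(z)\ge\kappa V_n(z)/4$ for each such $i$. By \eqref{eq:fit},
\begin{equation}\label{eq:count}
 \int_{A_n}m_nV_n^2\,d\mu\le C\Lambda.
\end{equation}

Let $m>0$. By \eqref{eq:count}, the sets $A_n\cap\{m_n>m\}$ contribute at most
$CN\Lambda/m$ to $\sum_n\int_{A_n}V_n^2d\mu$. For fixed $z$, each cell has at
most $m$ visits with $m_n(z)\le m$, and the sum of $\tau^2$ over all cells is
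at most $Ca^2$. These visits contribute at most $Cma^2$. Choosing
$m=\sqrt{N\Lambda}/a$ gives
\begin{equation}\label{eq:slow}
 \sum_n\int_{A_n}V_n^2\,d\mu\le Ca\sqrt{N\Lambda}.
\end{equation}

\medskip\noindent\textit{Step 4: errors comparable to past errors.}
Steps~4 and~5 show that, under Condition~(S), for every $\eta\in(0,1)$,
\begin{equation}\label{eq:fast}
 \sum_n\int_{A_n}V_n^2\,d\mu
 \le C\eta\sum_n\|\bar V_n\|_2^2+\frac C\eta\,a^{2\nu}\Lambda\log(1/h).
\end{equation}
Set $\bar V_i=0$ for $i>N$, and define the running averages
\[
 \rho_n=\frac1n\sum_{i\le n}\bar V_i,\qquad
 \bar g_n(\vartheta)=\frac1n\sum_{i\le n}g_i(\vartheta).
\]
Averaging \eqref{eq:F3} gives
\begin{equation}\label{eq:ideal}
 g^*(\vartheta)\le\bar g_i(\vartheta)+C_0\rho_i\qquad(i\le N).
\end{equation}
With $C_1=32C_0^2/\kappa$, split $A_n$ into
\begin{align*}
 A_n^1&=\{z\in A_n:\ m_n\ge\eta n\ \text{ or }\
              V_n\le C_1\bar g_n(\vartheta_n)\},\\
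 A_n^2&=\{z\in A_n\setminus A_n^1:\ V_n\le C_1\rho_n\},\qquad
 A_n^3=A_n\setminus(A_n^1\cup A_n^2).
\end{align*}

By \eqref{eq:fit} and the Cauchy--Schwarz inequality,
$\|\bar g_n(\vartheta_n)\|_2^2\le C\Lambda/n$. Together with
\eqref{eq:count}, this gives
$\int_{A_n^1}V_n^2d\mu\le\min\{a^2,C\Lambda/(\eta n)\}$. Use the first bound
for $n\le Th^2$ and the second for larger $n$. Since $Ta^2h^2\le\Lambda$,
\begin{equation}\label{eq:A1}
 \sum_n\int_{A_n^1}V_n^2\,d\mu\le\frac C\eta\Lambda\log(1/h).
\end{equation}

Next fix $z$ and a cell of scale $\tau$. Consider the indices $i$ for which
$z\in A_i^2$ and $(i,z)$ has this cell, and let $n$ be the last of them.
Their number is at most $m_n(z)<\eta n$. For each of the $n$ indices
$i\in[n,2n)$, we have $\rho_i(z)\ge\rho_n(z)/2\ge\tau/(4C_1)$. The
contribution of this cell is therefore at most
\[
 \eta n\tau^2\le\eta\sum_{i\ge1}\tau^2\one_{\{\tau\le4C_1\rho_i(z)\}}.
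\]
Each dyadic scale has at most $C$ cells, so the sum over all cells is at most
$C\eta\sum_i\rho_i(z)^2$. Hardy's inequality and integration give
\begin{equation}\label{eq:A2}
 \sum_n\int_{A_n^2}V_n^2\,d\mu\le C\eta\sum_n\|\bar V_n\|_2^2.
\end{equation}

\medskip\noindent\textit{Step 5: errors amplified by feedback.}
On $A_n^3$, both $\bar g_n(\vartheta_n)$ and $\rho_n$ are less than $V_n/C_1$.
Hence \eqref{eq:ideal} and then \eqref{eq:F2} give
\begin{equation}\label{eq:amp}
 g^*(\vartheta_n)\le\frac{\kappa V_n}{16C_0},\qquad
 V_n\le2C_0V_n^-\qquad\text{on }A_n^3.
\end{equation}
So on this set the model is accurate at the ideal regressor, and its error is
caused by the displacement $E_n$. Put
$J(\theta,X,E)=D(\theta,X+E)-D(\theta,X)$.

If $\nu>0$, partition the range of the $U$-component of $x_0$ into at most
$Ca^\nu$ Borel sets of diameter at most $\kappa/(32L'C_0)$, and label $z$ by
the set containing this component. If $\nu=0$, use a single label.
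Condition~(S) implies that, if $z$ and $\tilde z$ have the same label and the
same $\omega$, then
\begin{equation}\label{eq:label}
 |J(\theta,x_0(z),E)-J(\theta,x_0(\tilde z),E)|\le\kappa\tau/16
 \qquad(\|E\|\le C_0\tau).
\end{equation}
When $q=0$, this holds because $x_0(z)=x_0(\tilde z)$. The \emph{type} of
$(n,z)$ is its cell together with its label. Each scale has at most $Ca^\nu$
types.

Suppose that $i\le n$, $z\in A_n^3$, and $\tilde z\in A_i^3$, that $(n,z)$ and
$(i,\tilde z)$ have the same type, and that $z$ and $\tilde z$ have the same
$\omega$. By \eqref{eq:active} and \eqref{eq:amp},
$|J(\vartheta_{n,0},x_0(z),E_n(z))|\ge7\kappa\tau/16$. Then \eqref{eq:label}
and \eqref{eq:cell} give
\[
 \frac{5\kappa\tau}{16}
 \le|J(\vartheta_{n,0},x_0(\tilde z),E_i(\tilde z))|
 \le g_i(\vartheta_n)(\tilde z)+g^*(\vartheta_n)(\tilde z).
\]
Apply \eqref{eq:ideal} with index $i$. Since $\tilde z\in A_i^3$, we have
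$C_0\rho_i(\tilde z)\le\kappa\tau/16$. We conclude that
\begin{equation}\label{eq:witness}
 g_i(\vartheta_n)(\tilde z)+\bar g_i(\vartheta_n)(\tilde z)\ge\kappa\tau/4.
\end{equation}
On the other hand, \eqref{eq:fit} and Hardy's inequality give
\begin{equation}\label{eq:fit2}
 \sum_{i\le n}\|g_i(\vartheta_n)+\bar g_i(\vartheta_n)\|_2^2\le C\Lambda.
\end{equation}

Let $\pi=\eta a^{-\nu}$. For fixed $n$, $z'$, and type, consider the section
consisting of all $\omega$ such that $(z',\omega)$ lies in $A_n^3$ and has
this type. Call the section \emph{thin} if its $\mu''$-measure is less than
$\pi$, and \emph{thick} otherwise.

By \eqref{eq:amp}, a nonempty section has scale
$\tau\le\min\{a,4C_0V_n^-(z')\}$. Summing over types, the thin sections
contribute at most $Ca^\nu\pi\min\{a,V_n^-(z')\}^2$ to the integral of $V_n^2$
in $\omega$. By \eqref{eq:F1}, $\min\{a,V_n^-\}\le C_0\bar V_n$ everywhere.
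Hence the total contribution of the thin sections is at most
\begin{equation}\label{eq:thin}
 C\eta\sum_n\|\bar V_n\|_2^2.
\end{equation}

For the thick sections, fix a type of scale $\tau$, and let $G_n\subset A_n^3$
be the union of its thick sections. Put
$\gamma_n(\omega)=\mu'\{z':(z',\omega)\in G_n\}$, so that
$\int\gamma_n\,d\mu''=\mu(G_n)$. The set of $z'$ with a thick section has
measure at most $\mu(G_n)/\pi$. Therefore $\gamma_n\le\mu(G_n)/\pi$. If
$i\le n$, $\tilde z=(\tilde z',\omega)\in G_i$, and $\gamma_n(\omega)>0$, then
\eqref{eq:witness} holds at $\tilde z$. By \eqref{eq:fit2} and Markov's
inequality,
\[
 \sum_{i\le n}\int_{\{\gamma_n>0\}}\gamma_i\,d\mu''\le C\Lambda/\tau^2.
\]
It follows that
\[
 \Bigl(\sum_n\mu(G_n)\Bigr)^2
 \le\int\Bigl(\sum_n\gamma_n\Bigr)^2d\mu''
 \le2\sum_n\int\gamma_n\sum_{i\le n}\gamma_i\,d\mu''
 \le\frac{C\Lambda}{\pi\tau^2}\sum_n\mu(G_n).
\]
Thus $\sum_n\int_{G_n}V_n^2d\mu\le\tau^2\sum_n\mu(G_n)\le C\Lambda/\pi$, a bound
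that does not depend on the scale. There are at most $Ca^\nu\log(1/h)$ types.
Together with \eqref{eq:A1}, \eqref{eq:A2}, and \eqref{eq:thin}, this proves
\eqref{eq:fast}.

\medskip\noindent\textit{Step 6: sum over the classes.}
A time $t\in\mathcal A$ is counted on the left of the second inequality in
\eqref{eq:back} unless $t<k$ or \eqref{eq:settled} fails. The latter requires
$\ell=0$ and a change of the estimate in $(t-k,t]$. These times contribute at
most $ka^2(1+K_T\one_{\{\ell=0\}})$ to $\sum_{t\in\mathcal A}v_t^2$.

There are at most $Ck$ classes, and their sizes sum to at most $T$. Hence
\eqref{eq:back}, \eqref{eq:slow}, and the Cauchy--Schwarz inequality bound the
remaining contribution by $C(a\sqrt{kT\Lambda}+k\Lambda)$. With
\eqref{eq:reduce}, this proves the general case.

Under Condition~(S), \eqref{eq:back}, \eqref{eq:fast}, and \eqref{eq:v} bound
the same contribution by
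\[
 C\eta\,\Reg_T+\frac C\eta\,ka^{2\nu}\Lambda\log(1/h).
\]
Insert this in \eqref{eq:reduce}, and take $\eta$ to be a structural constant
small enough for the first term to be absorbed on the left.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:delay}}

\begin{proof}
Take $T=2^j$, $a=a_T$, and $h=1/T$. Apply Lemma~\ref{lem:ls} with $\delta=0$
and $\bar e=\epsopt$. Its smallness condition holds for large $j$. Apply
Theorem~\ref{thm:transfer} to the closed loop driven by the i.i.d.\ noise
$w_t\one_{\{|w_t|\le a\}}$. On the event of Lemma~\ref{lem:ls}, this loop
agrees with the actual one up to time $T$. The failure probabilities are
summable in $j$, because
\[
 \sum_{j\ge1}2^j\,\PP(|w_1|>a_{2^j})\le2\sum_{t\ge1}\PP(|w_1|>a_t)<\infty.
\]
Hence, almost surely, both results hold for all large $j$. They give
$B_T\le\Lambda\le Cd\,a_T^2\log T$ and, since $k=2p$ and $\nu=0$,
\[
 \Reg_T\le Cd\,a_T^2\log^2T+C_\Theta\,d\,a_T^2\log T.
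\]
Monotonicity of $\Reg_T$ and $a_{2t}\le2a_t$ extend the bound to all horizons.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hyst}}

\begin{proof}
Argue as in the preceding proof, now with $\ell=0$ and $\bar e=e_T$. Almost
surely, for all large $T=2^j$, Lemma~\ref{lem:ls} and
Theorem~\ref{thm:transfer} hold, with $k=O(j)$ and $\Lambda=O(a_T^2j^3)$. Put
$\chi_j=a_T^{2\nu}j^5$ under Condition~(S), and $\chi_j=2^{j/2}j^2$ in general.
For a constant $C'$ independent of $j$,
\begin{equation}\label{eq:RK}
 \Reg_T\le C'a_T^2(\chi_j+jK_T).
\end{equation}

To bound $K_T$, let the estimate change at a time $t\in[T/2,T)$. Let $s<t$ be
the preceding change, or $s=0$ if there is none. Put $\theta=\theta_s$, and let
$\vartheta$ minimize $Q_t$. The hysteresis rule gives
\[
 Q_t(\theta)-Q_t(\vartheta)>e_t,\qquad
 Q_s(\theta)-Q_s(\vartheta)\le e_t/2.
\]
Subtracting and using \eqref{eq:loss} and \eqref{eq:offset}, we get
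$e_t/2\le\frac32S_{s,t}(\theta)+C\Phi_T$. Since $\Phi_T=o(e_{T/2})$,
\[
 \sum_{s\le i<t}\Delta_i^2=S_{s,t}(\theta)\ge e_{T/2}/4
\]
for large $j$. The intervals $[s,t)$ are disjoint, so
\begin{equation}\label{eq:switch}
 K_T-K_{T/2}\le4\Reg_T/e_{T/2}.
\end{equation}
Combining this with \eqref{eq:RK} and enlarging $C'$ gives
\[
 (1-C'j^{-2})K_{2^j}\le K_{2^{j-1}}+C'\chi_j/j^3.
\]
The series $\sum j^{-2}$ converges, and $\chi_j/j^3$ is eventually
nondecreasing. Hence $K_{2^j}=O(\chi_j/j^2)$. Then \eqref{eq:RK} gives
$\Reg_T=O(a_T^2\chi_j)$, and monotonicity extends this to all horizons.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}

\begin{proof}
Take $\delta_0=\min\{1/2,\sqrt{c_\Theta/2}\}$ and $h=\delta$. Almost surely,
Lemma~\ref{lem:ls} and Theorem~\ref{thm:transfer} hold for all large $T=2^j$.
Thus $\En_T\le CTa^2$ and $B_T\le\Lambda\le CTa^2\delta^2+o(T)$. Also
$\Reg_T\le4L^2\En_T=O(T)$. The proof of \eqref{eq:switch} did not use
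$\delta=0$, so under Algorithm~2 we have $K_T=o(T)$. Since $k$ is now fixed,
\eqref{eq:transfer} gives, for either algorithm,
\[
 \Reg_T\le\bigl(Cka^{2\nu}\log(1/\delta)+C_\Theta\bigr)Ta^2\delta^2+o(T).
\]
Here $k=2p$ if $q=0$, and $k\le C\log(1/\delta)$ otherwise. Monotonicity and
\eqref{eq:track} complete the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:np}}

\begin{proof}
Let $h=T^{-1/(2+\alpha)}$, and use the net as the parameter set. Then
\eqref{eq:delta} holds with $\delta=h$. The entropy of the net at every
resolution is at most $H(h)=O(Th^2)$. At resolution $h_*$ it is at most
$H(h_*/2)$, so $C_\Theta$ and $c_\Theta$ can be chosen independently of $T$.
For large $T$, Lemma~\ref{lem:ls} gives $B_T=O(Th^2)$. Theorem~\ref{thm:transfer}
then gives $\Reg_T=O(Th^2\log T)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under i.i.d.\ light-tailed noise and the model and reference conditions of
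Section~\ref{sec:form}, the regret exponent of an NLS self-tuning regulator
need not depend on the number of parameters. A fixed delay gives
polylogarithmic regret when past inputs are absent. Hysteresis does so when
past inputs are present and the inputs enter smoothly. The proof shows that
the amplification of errors by feedback has a bounded cost at each scale, in
units of the historical fitting error and the entropy.

Three questions remain open. We do not know whether the exponent $1/2$ in
Theorem~\ref{thm:hyst} is sharp when Condition~(S) fails.
Proposition~\ref{prop:sharp}(i) uses a positive tolerance, so it does not
decide the rate of exact least squares without delay under our assumptions.
Finally, the results give no efficient method for the global minimization.

\appendix
\section{Lower bounds on the closed-loop regret}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:sharp}}

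\begin{proof}
In both parts $y_{t+1}=w_{t+1}-\Delta_t$. Given $\F_t$, this variable is
uniform on an interval of length two. Write $M_t=M_{0,t}$.

\medskip\noindent\textit{(i) A bump placed at the current outputs.}
Let $s_j=2^{-j!}$ and, for $j\ge3$, $m_j=s_{j-1}/(4s_j)$. Divide $[-2,2]^d$
into $m_j^d$ equal cubes, with centers $Y_{j,c}$ indexed by
$c\in\{1,\dots,m_j\}^d$. Define
\[
 \phi_{j,c}(Y)=s_j\bigl(1-\tfrac14m_j\|Y-Y_{j,c}\|_\infty\bigr)_+,\qquad
 \phi_{j,0}=0.
\]
Let $\Theta$ consist of all $\theta=\sum_{j\ge3}s_jc_j$ with digits
$c_j\in\{0\}\cup\{1,\dots,m_j\}^d$, and put
\[
 f(\theta,Y,u)=u+\sum_{j\ge3}\phi_{j,c_j}(Y).
\]
Suppose two digit sequences first differ at $j$. Their parameters are at
distance at least $s_j-\sum_{i>j}s_im_i\ge s_j/2$, and their models differ by
at most $2s_j$. So the digits are unique and the family is $d$-parametric.
The set $\Theta$ is compact, and $\theta=0$ gives $f^*$. The Lipschitz
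constants $s_{j-1}/16$ of the bumps are summable, so
Assumption~\ref{ass:family} holds. Also $0\le\Delta_t\le1$, so
$Y_t\in[-2,2]^d$.

Put $T_j=m_j^ds_{j-1}/s_j^2=s_j^{-(d+2)+o(1)}$. Let $\bar\theta_t$ be a Borel
exact minimizer of $Q_t$. For $T_j/2\le t<T_j$, form $\theta_t'$ by replacing
the $j$th digit of $\bar\theta_t$ with the index of a cube containing $Y_t$.
Take $\theta_t=\theta_t'$ if it satisfies \eqref{eq:nls}. In all other cases
take $\theta_t=\bar\theta_t$. Whenever $\theta_t'$ is used,
$\Delta_t\ge s_j/2$.

We show that $\theta_t'$ is admissible throughout all late intervals. For
$i\ge d$, the conditional density of $Y_i$ given $\F_{i-d}$ is at most
$2^{-d}$. Hence
$\E[\phi_{j,c}(Y_i)^2\mid\F_{i-d}]\le s_j^2(4/m_j)^d$. Apply
Lemma~\ref{lem:mart}(i) along the residue classes modulo $d$, and
Lemma~\ref{lem:mart}(ii) with $\gamma=s_{j-1}^{-1/2}$, both with
$x=3\log T_j$. There are at most $T_j$ nonzero digits. By the Borel--Cantelli
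lemma, almost surely, uniformly in $c$ and $t\le T_j$,
\[
 \sum_{i<t}\phi_{j,c}(Y_i)^2=O(s_{j-1}),\qquad
 \sum_{i<t}\phi_{j,c}(Y_i)w_{i+1}=O(\sqrt{s_{j-1}}\log T_j).
\]
Moreover, $Q_t(\bar\theta_t)\le Q_t(0)$ and \eqref{eq:offset} give
$S_t(\bar\theta_t)=O(\log T_j)$. Expanding the squares and using the
Cauchy--Schwarz inequality, we get
\[
 Q_t(\theta_t')-Q_t(\bar\theta_t)=O(\sqrt{s_{j-1}}\log T_j)
 =O\bigl(2^{-(j-1)!/2}\,j!\bigr)\longrightarrow0.
\]
Thus, for all large $j$,
$\Reg_{T_j}\ge T_js_j^2/8=T_j^{d/(d+2)+o(1)}$.

\medskip\noindent\textit{(ii) Overfitting by a narrow bump.}
Write $\phi_\theta(y)=(s-|y-c|)_+$. Since $0\le\Delta_t\le1/4$, the
conditional density of $y_i$ equals $1/2$ on $[-1/2,1/2]$. Hence, for $i\ge1$,
\begin{equation}\label{eq:cube}
 \E[\phi_\theta(y_i)^2\mid\F_{i-1}]=s^3/3.
\end{equation}
We show that the height $s(t)$ of $\theta_t$ satisfies $s(t)^3\ge c'\log t/t$
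for some $c'>0$ and all large $t$.

Let $T=2^j$ be large, $\alpha_1=10^{-3}$, and $m=\lceil T^{1/4}\rceil$. Choose
parameters $\theta^1,\dots,\theta^m$ whose bumps have disjoint supports and
satisfy $Ts^3=\alpha_1\log T$. Include them in a $T^{-2}$-net $\mathcal N$ of
$\{\theta:s\le T^{-1/4}\}$ with $O(T^4)$ points. Apply
Lemma~\ref{lem:mart}(i) with $b=T^{-1/2}$ and $x=7\log T$. Almost surely, for
all large $j$, all $\theta\in\mathcal N$, and $T/2\le t\le T$,
\begin{equation}\label{eq:iso}
 \frac{Ts^3}{13}-1\le S_t(\theta)\le\frac{2Ts^3}3+1,\qquad
 \sum_{i<t}\phi_\theta(y_i)^2w_{i+1}^2\ge\frac{S_t(\theta)}6-1.
\end{equation}

For $l\le m$, define the martingale
\[
 P_t^l=\prod_{i<t}\Bigl(1+24\,\phi_{\theta^l}(y_i)\,w_{i+1}
 \one_{\{S_{i+1}(\theta^l)\le\alpha_1\log T\}}\Bigr).
\]
These martingales have mean one. They are uncorrelated, because at each step
at most one of them moves. Since $\E w_1^2=1/3$, the stopping gives
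$\E(P_T^l)^2\le T^{192\alpha_1}$. Their average thus has variance at most
$T^{-1/20}$. By Kolmogorov's inequality and the Borel--Cantelli lemma, almost
surely for all large $j$, the average is at least $1/2$ at every $t\le T$.

Fix $t\in[T/2,T]$ and choose $l$ with $P_t^l\ge1/2$. By \eqref{eq:iso}, the
indicators equal one. Using $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$ and
\eqref{eq:iso} again, we obtain
\[
 -\log2\le24M_t(\theta^l)-24S_t(\theta^l)+144.
\]
Hence $M_t(\theta^l)\ge S_t(\theta^l)-7$, and for large $j$
\begin{equation}\label{eq:gain}
 2M_t(\theta^l)-S_t(\theta^l)\ge\frac{\alpha_1}{14}\log T.
\end{equation}

Now fix $\alpha_2>0$ with $16\sqrt{\alpha_2}<\alpha_1/14$. Apply
Lemma~\ref{lem:mart}(ii) on $\mathcal N$ with $\gamma=\alpha_2^{-1/2}$ and
$x=7\log T$. If $Ts^3\le\alpha_2\log T$, the nearest net point has
$S_T\le\alpha_2\log T$ by \eqref{eq:iso}, and moving to it changes $M_t$ by
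$O(1/T)$. So, almost surely for all large $j$, every such parameter satisfies
$2M_t(\theta)\le16\sqrt{\alpha_2}\log T$. By \eqref{eq:loss} and
\eqref{eq:gain}, it violates \eqref{eq:nls}. Therefore
$s(t)^3\ge\alpha_2\log t/(2t)$ for all large $t$.

Finally, $\hat\theta_t=\theta_{t-2}$ is $\F_{t-1}$-measurable, so
\eqref{eq:cube} gives $\E[\Delta_t^2\mid\F_{t-1}]=s(t-2)^3/3$. By
Lemma~\ref{lem:mart}(i), almost surely
$\Reg_T\ge\frac16\sum_{t<T}s(t-2)^3-O(1)$. This proves the claim.
\end{proof}

\section{Proof of Lemmas~\ref{lem:mart}--\ref{lem:ls}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:mart}}

\begin{proof}
For $0\le u\le1$, we have $\exp(u)\le1+2u$ and $\exp(-u)\le1-u/2$. Hence
$\exp\{\sum(\xi_i-2\bar\xi_i)/b\}$ and $\exp\{\sum(\bar\xi_i/2-\xi_i)/b\}$ are
supermartingales. In part~(ii), Hoeffding's lemma shows that
$\exp\{\pm\gamma\sum d_i\xi_i-\frac12\gamma^2a^2\sum d_i^2\}$ are
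supermartingales. A nonnegative supermartingale started at one ever exceeds
$\exp(x)$ with probability at most $\exp(-x)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signal}}

\begin{proof}
\textit{Step 1: comparison with the ideal trajectory.}
Comparing the ideal trajectory with the zero sequences in
Assumption~\ref{ass:mp} gives $\|X_t^*\|\le Ca$. Next,
\[
 y_{t+1}-y_{t+1}^*=f^*(X_t)-f^*(X_t^*)=-\Delta_t.
\]
Thus $\|Y_t-Y_t^*\|\le\sum_{i=1}^p|\Delta_{t-i}|\le Cv_{t-1}$, where
$\Delta_i=0$ for $i<0$. Inserting the first of these bounds in
Assumption~\ref{ass:mp} gives $\|U_t-U_t^*\|\le Cv_t$. This proves
\eqref{eq:dev}. It also shows that $X_t'=(Y_t,u_t^*,U_t^-)$ satisfies
$\|X_t'-X_t^*\|\le Cv_{t-1}$. Since $f(\hat\theta_t,X_t)=f^*(X_t^*)$,
\eqref{eq:slope} gives
\[
 |u_t-u_t^*|\le L|f^*(X_t^*)-f(\hat\theta_t,X_t')|
 \le L|D(\hat\theta_t,X_t^*)|+Cv_{t-1}.
\]
Together with $|\Delta_t|\le L\|X_t-X_t^*\|$ and \eqref{eq:v}, this proves
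\eqref{eq:growth}.

\medskip\noindent\textit{Step 2: large active times.}
This step follows the proof of \cite[Theorem~1]{li}. Call $t<T$ \emph{large}
if it is active and $v_t>a$. At such times, $1+\|X_t\|\le C_2v_t$ by
\eqref{eq:dev}. Put $h_*=\kappa/(4C_2)$, and partition $\Theta$ into at most
$\exp H(h_*)$ sets of diameter at most $2h_*$. Fix one set, and let $t$ be the
last large time at which $\hat\theta_t$ lies in it. For every other such time
$i$,
\[
 |D(\hat\theta_t,X_i)|\ge|\Delta_i|-2h_*C_2v_i\ge\kappa v_i/2.
\]
The sum of $v_i^2$ over those with $i<t-\ell$ is therefore at most
$4\kappa^{-2}S_{t-\ell}(\theta_{t-\ell})\le4\kappa^{-2}B_T$. Call the remaining
large times \emph{exceptional}. Over all sets, there are at most
$(2p+1)\exp H(h_*)$ of them.

At an exceptional time, \eqref{eq:growth} gives $v_t\le C(v_{t-1}+a)$. At any
other active time, $v_t\le\max\{a,2\sqrt{B_T}/\kappa\}$. At an inactive time,
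the identity $v_t=(1-\lambda)ah+\lambda v_{t-1}+|\Delta_t|$ gives
\[
 (1-\kappa)v_t\le\tfrac12(1+\lambda)\max\{a,v_{t-1}\},
\]
so $v_t\le\max\{a,v_{t-1}\}$. It follows that
$\max_{t<T}v_t^2\le C_\Theta(a^2+B_T)$. Hence the sum of $v_t^2$ over all large
times is at most $C_\Theta(a^2+B_T)$.

\medskip\noindent\textit{Step 3: regret and energy.}
By \eqref{eq:v}, the inactive times contribute at most
$\kappa^2\sum_{t<T}v_t^2\le(Ta^2h^2+\Reg_T)/8$ to $\Reg_T$. At active times,
use $|\Delta_t|\le v_t$ and Step~2. This proves \eqref{eq:reduce}. Since
$\sum_{t\in\mathcal A}v_t^2\le Ta^2$, \eqref{eq:energy} follows from
\eqref{eq:reduce}, \eqref{eq:v}, and \eqref{eq:dev}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ls}}

\begin{proof}
We may assume $T\,\PP(|w_1|>a)\le1$. Replace $w_t$ by
$w_t\one_{\{|w_t|\le a\}}$. This changes the trajectory up to time $T$ with
probability at most $T\,\PP(|w_1|>a)$. The mean $\bar w$ of the truncated noise
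satisfies $\bar w^2\le\sigma^2\PP(|w_1|>a)\le\sigma^2/T$. Hence
\[
 2|\bar w|\sum_{s\le i<t}|D(\theta,X_i)|\le\tfrac18S_{s,t}(\theta)+8\sigma^2.
\]
Apply Lemma~\ref{lem:mart}(ii) to the centered noise, with $\gamma=1/(8a^2)$
and $x=H(1/T)+3\log T+\log2$, for every starting time $s<T$ and every point
$\theta'$ of a minimal $T^{-1}$-net. With probability at least $1-T^{-2}$,
\[
 2|M_{s,t}(\theta')|\le\tfrac14S_{s,t}(\theta')+C\Phi_T
\]
for all these points and all $s<t\le T$. If $\dist(\theta,\theta')\le1/T$, then
\[
 S_{s,t}(\theta')\le2S_{s,t}(\theta)+2\En_T/T^2,\qquad
 2|M_{s,t}(\theta)-M_{s,t}(\theta')|\le a^2+\En_T/T.
\]
Therefore, for every $\theta\in\Theta$,
\begin{equation}\label{eq:pre}
 2|M_{s,t}(\theta)|\le\tfrac12S_{s,t}(\theta)+C\Phi_T+2\En_T/T.
\end{equation}
Combine this with \eqref{eq:loss}, the comparison
$Q_t(\theta_t)\le Q_t(\theta^*)+\bar e$, and $S_t(\theta^*)\le\delta^2\En_T$.
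We obtain
\begin{equation}\label{eq:preB}
 B_T\le C\bigl(\bar e+\Phi_T+(\delta^2+1/T)\En_T\bigr).
\end{equation}
Since $\Phi_T\ge a^2$, the hypothesis gives $\delta^2+1/T\le c_\Theta$.
Inserting \eqref{eq:preB} in \eqref{eq:energy} gives
$\En_T\le CTa^2+C_\Theta c_\Theta(Ta^2+\En_T)$. For small $c_\Theta$, this yields
$\En_T\le CTa^2$. Substitution in \eqref{eq:pre} and \eqref{eq:preB} proves the
remaining assertions.
\end{proof}

\end{document}
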